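# Sharp iteration bounds for the nonsmooth Newton method on regular generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The damped nonsmooth Newton method for the generalized complementarity problem is known to converge q-quadratically near an R-regular solution, but only from an unspecified iteration on. We determine its worst-case iteration count in dimension $n$. We assume that the data have bounded Lipschitz Jacobians and that the Newton matrices have bounded inverses. The complementarity function is convex, symmetric and positively homogeneous, has a Hölder gradient on the unit circle, and has contact of order $\theta$ with the minimum function. For fixed, sufficiently large bounds and initial residual at most one, reducing the residual by the factor $2^{-\Lambda}$ takes in the worst case
$$\log_2(1+\Lambda)+n\log_\theta(1+\Lambda/n)+O(n)$$
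iterations. The Fischer function and the whole Kanzow–Kleinmichel family have $\theta=2$. We give a complementarity function for which the middle term disappears. With it, the same algorithm is optimal among deterministic methods using values and first derivatives, up to an additive term independent of the accuracy.

**Keywords** Nonsmooth Newton · Generalized complementarity · Worst-case complexity · Quadratic convergence · Complementarity functions

**Mathematics Subject Classification** 90C33 · 90C60 · 65K10 · 65H10

## 1 Introduction

Given continuously differentiable maps $F,G:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(F,G)$ asks for a point $x$ with
$$F_i(x)\ge0,\qquad G_i(x)\ge0,\qquad F_i(x)G_i(x)=0,\qquad i=1,\dots,n. \tag{1}$$
The choice $G(x)=x$ gives the nonlinear complementarity problem, and the linear one if $F$ is affine.

A *complementarity function* is a function $\varphi:\mathbb R^2\to\mathbb R$ whose zero set is the union of the two nonnegative half-axes. It turns (1) into the equation $\Phi(x)=0$, with merit function $\Psi$, where
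$$\Phi_i(x)=\varphi(F_i(x),G_i(x)),\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2 .$$
Vivas, Pérez and Arias [1] apply the damped Newton scheme of De Luca, Facchinei and Kanzow [2] to this equation, using the family of Kanzow and Kleinmichel [3],
$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4). \tag{2}$$
Their main result [1, Theorems 6 and 7] concerns an accumulation point that is an R-regular solution. The whole sequence converges to it, unit Newton steps are eventually taken, and the rate is q-quadratic for data with Lipschitz derivatives. Related results appear in [4, 5].

This result does not bound the number of iterations. Near a point $(g,0)$ with $g>0$, the second derivatives of $\varphi_\lambda$ have size $1/g$. Hence both the onset and the constant of quadratic convergence depend on the smallest positive number among the *gaps* $F_i(x_*)+G_i(x_*)$. This number can be arbitrarily small in a perfectly conditioned problem.

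Other work does not remove this dependence. The regularity hypothesis has been weakened to piecewise error bounds [6], again with local conclusions. For the minimum function, finite termination on linear problems holds sufficiently close to a solution [7]. In the recent semilocal analysis of Roubal [8], the quadratic estimate holds below a threshold involving the smallest residual produced by a wrong active set. The mesh-independence theorem of [9] gives a uniform linear rate. Uniform quadratic convergence is known for the Josephy–Newton method [10, Chapter 6], which solves a linear complementarity problem at each step. The recent interior point bounds of [11] concern linear problems and involve the encoding length of the data.

In this paper we replace the asymptotic statement of [1] by a bound that does not involve the gaps, and we show that the bound is attained. We treat a class of *admissible* complementarity functions, each with an order $\theta\in(1,\infty]$ (Definition 3). For $\varepsilon\in(0,1)$ put
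$$\Lambda=\log_2(1/\varepsilon),\qquad \mathcal N_\theta(n,\varepsilon)=\log_2(1+\Lambda)+n\log_\theta(1+\Lambda/n), \tag{3}$$
where the last term is zero if $\theta=\infty$. Suppose that, on an explicit ball around the starting point, $F'$ and $G'$ are bounded and Lipschitz and the Newton matrices have bounded inverses. Then the algorithm reduces $\|\Phi\|$ by the factor $\varepsilon$ within $\mathcal N_\theta(n,\varepsilon)+K$ iterations (Theorem 2). Here $K$ is independent of $\varepsilon$, and $K=O(n)$ when these bounds and the initial residual are fixed. Conversely, $\mathcal N_\theta(n,\varepsilon)-O(n)$ iterations can be necessary, even with $G(x)=x$ and $F'$ arbitrarily close to the identity (Theorem 3). For fixed $n$ the worst-case counts are as follows.

| Complementarity function | Order | Iterations, up to $O(1)$ |
|---|---|---|
| $\varphi_\lambda$, any fixed $\lambda\in(0,4)$ | $2$ | $(n+1)\log_2\log_2(1/\varepsilon)$ |
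| $\theta$-norm function of [12] | $\theta$ | $(1+n/\log_2\theta)\log_2\log_2(1/\varepsilon)$ |
| $\chi$, defined in (4) | $\infty$ | $\log_2\log_2(1/\varepsilon)$ |

Thus replacing $\varphi_\lambda$ by $\chi$ gains a factor $n+1$ in the leading term, with the same work per iteration. With $\chi$, a gap-free q-quadratic estimate holds at all but $K$ iterations. No deterministic method based on values and first derivatives has a better leading term (Proposition 1). To our knowledge, the two-sided estimate and its dependence on $\theta$ are new.

Several ideas are borrowed. Charging a bounded number of iterations to each scale present in the solution is familiar from Vavasis and Ye [13] and Ye [14]. Our treatment of the initial phase follows the analysis of damped Newton methods for smooth equations, as in [15]. The function $\chi$ uses Huber's smoothing of the absolute value [16]. Proposition 1 is a standard adversary argument in the manner of [17].

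Section 2 introduces the complementarity functions, and Section 3 gives two estimates for $\Phi$. Section 4 contains the algorithm and the upper bounds, Section 5 the lower bounds, and Section 6 our conclusions.

## 2 Preliminaries

All vector norms are Euclidean, and $|\cdot|$ denotes the norm of $\mathbb R^2$. We write $\ln^+=\max\{\ln,0\}$.

**Definition 1** For a locally Lipschitz map $\Phi$, the B-Jacobian $\partial_B\Phi(x)$ is the set of limits of $\Phi'(y)$ as $y\to x$ through points of differentiability. A map is of class $LC^1$ if it has a locally Lipschitz derivative.

For a solution $x_*$ of (1), let $\alpha$ be the set of indices with $F_i(x_*)>0$, and let $\beta$ be the set of indices with $F_i(x_*)=G_i(x_*)=0$.

**Definition 2** [1] The solution $x_*$ is *R-regular* if $F'(x_*)$ is nonsingular and, for $B=G'(x_*)F'(x_*)^{-1}$, the block $B_{\alpha\alpha}$ is nonsingular and $B_{\beta\beta}-B_{\beta\alpha}B_{\alpha\alpha}^{-1}B_{\alpha\beta}$ is a P-matrix. A matrix $P$ is a P-matrix if every $y\neq0$ has an index with $y_i(Py)_i>0$.

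**Definition 3** A complementarity function $\varphi(a,b)$ is *admissible*, with exponent $\nu\in(0,1]$ and *order* $\theta\in(1,\infty]$, if the following hold.

1. It is convex, symmetric in $a$ and $b$, and positively homogeneous of degree one.
2. It is differentiable away from the origin, and $\nabla\varphi$ is $\nu$-Hölder on the unit circle.
3. If $\theta<\infty$, then $|\partial_a\varphi(1,t)|/|t|^\theta$ lies between two positive constants for all small $t\ne0$. If $\theta=\infty$, then $\partial_a\varphi(1,t)=0$ for all small $t$.

Near the positive $a$-axis, $\min\{a,b\}$ does not depend on $a$. The order therefore measures the contact of $\varphi$ with a multiple of the minimum function. Define
$$\chi(a,b)=\begin{cases}-2\min\{a,b\}, & 2|a-b|\ge|a+b|,\\[2pt] \dfrac{(a-b)^2}{|a+b|}+\dfrac{|a+b|}{4}-a-b, & 2|a-b|<|a+b|.\end{cases} \tag{4}$$

**Lemma 1** *The following functions are admissible:*

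1. *$\varphi_\lambda$, with $\nu=1$ and $\theta=2$;*
2. *$(|a|^\theta+|b|^\theta)^{1/\theta}-a-b$ for $1<\theta<\infty$, with $\nu=\min\{1,\theta-1\}$ and order $\theta$;*
3. *$\chi$, with $\nu=1$ and $\theta=\infty$.*

*Proof* The first two are complementarity functions [3, 12]. Each is a symmetric norm minus $a+b$, and the gradient of the norm has the stated Hölder exponent. As $t\to0$, the derivative $\partial_a\varphi(1,t)$ is asymptotic to $-\lambda(4-\lambda)t^2/8$ in the first case and to $-(1-1/\theta)|t|^\theta$ in the second.

For $\chi$, put $s=a-b$ and $y=a+b$. Then $\chi=f-y$, where
$$f(s,y)=\inf\{s^2/(2w)+w/2:\ w>0,\ w\ge|y|/2\}.$$
This is a partial minimization of a jointly convex function, so $\chi$ is convex. Symmetry and homogeneity are clear.

Where $2|s|<|y|$, we have $0<f<|y|/2$ and hence $\chi\neq0$. The positive half-axes lie in the interior of the other region. So $\chi$ is a complementarity function and satisfies condition 3 with $\theta=\infty$.

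Finally, $\nabla f$ equals $(\operatorname{sgn}s,0)$ in the first region and $(2s/|y|,\ \operatorname{sgn}(y)(1/4-s^2/y^2))$ in the second. These agree where $2|s|=|y|\ne0$. Thus $\nabla f$ is continuous and piecewise smooth on the unit circle, hence Lipschitz there. □

From now on $\varphi$ is admissible, and $\partial\varphi$ denotes its convex subdifferential.

**Lemma 2** *There is a constant $c\ge2$, depending only on $\varphi$, such that the following hold for all $z=(a,b)$ and $v=(v_1,v_2)\in\partial\varphi(z)$.*

(a) *We have $v^Tz=\varphi(z)$, $|v|\le c$, $v\le0$ and $1/c\le-(v_1+v_2)\le c$. If $a<b$, then $v_1\le v_2$.*

(b) *The function $\psi=\varphi^2/2$ is continuously differentiable, with $\nabla\psi(z)=\varphi(z)v$. For $\Delta\in\mathbb R^2$ and $0<\xi\le1$,*
$$\psi(z+\Delta)\le\psi(z)+\nabla\psi(z)^T\Delta+\xi|\varphi(z)||\Delta|+c\,\xi^{1-1/\nu}|\Delta|^2 .$$

(c) *Let $w\ne0$ and $\varphi(w)=0$. If $\theta<\infty$, then $|v^Tw|\le c|z-w|^\theta/|w|^{\theta-1}$. If $\theta=\infty$ and $c|z-w|\le|w|$, then $v^Tw=0$.*

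(d) *For $z\neq0$ put $W(z)=v_1/(v_1+v_2)\in[0,1]$, and for $\omega\in[0,1]$ put $S(\omega)=W(1-\omega,-\omega)$. Then $S(\omega)\le(1-1/c)\omega$. If $\theta<\infty$, then $\omega^\theta/c\le S(\omega)\le c\,\omega^\theta$.*

*Proof* Each assertion remains true when $c$ increases, so we may treat them separately.

(a) Since $\varphi$ is sublinear, $v^Tz=\varphi(z)$ and $v^Tw\le\varphi(w)$ for all $w$. This bounds $|v|$ by a constant $c_1$. Taking $w=(1,0)$ and $w=(0,1)$ gives $v\le0$. Taking $w=(1,1)$ gives $v_1+v_2\le\varphi(1,1)$. This value is nonpositive by subadditivity and is not zero. Monotonicity of $\partial\varphi$ between $(a,b)$ and $(b,a)$ gives $(v_1-v_2)(a-b)\ge0$.

(b) The gradient formula is clear for $z\ne0$, and it extends continuously to $0$ because $|\varphi(z)|\le c_1|z|$. For $v'\in\partial\varphi(z')$,
$$|\nabla\psi(z')-\nabla\psi(z)|\le c_1^2|z'-z|+|\varphi(z)||v'-v| .$$
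If $z\ne0$, homogeneity and the Hölder condition give $|v'-v|\le c_2(|z'-z|/|z|)^\nu$ for some $c_2$. So either $|v'-v|\le\xi$, or $|z|\le(c_2/\xi)^{1/\nu}|z'-z|$. In the second case,
$$|\varphi(z)||v'-v|\le c_1c_2|z|^{1-\nu}|z'-z|^\nu\le c_1c_2^{1/\nu}\xi^{1-1/\nu}|z'-z| .$$
Integration from $z$ to $z+\Delta$ proves the inequality.

(c) By symmetry and homogeneity we may take $w=(1,0)$, so that $v^Tw=v_1$. If $|z-w|$ is small, then $v_1=\partial_a\varphi(1,b/a)$ with $|b/a|\le2|z-w|$, and Definition 3 applies. If $|z-w|$ is bounded below and $\theta<\infty$, use $|v_1|\le c_1$.

(d) The function $h(\omega)=\varphi(1-\omega,-\omega)$ is convex, $h(0)=0$, and $h'=-(v_1+v_2)$ lies between two positive constants. The identity in (a) gives $-v_1=\omega h'-h$. Hence $S=\omega-h/h'$, which proves the first bound. The two-sided bound holds for small $\omega$ by Definition 3. It extends to $[0,1]$ because $\omega h'-h$ is nondecreasing and bounded. □

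## 3 The operator $\Phi$

Write $z_i(x)=(F_i(x),G_i(x))$ and $Z=(z_1,\dots,z_n):\mathbb R^n\to\mathbb R^{2n}$. By the chain rule for generalized gradients [18, Theorem 2.3.10 and Proposition 2.6.2], the $i$th row of any $H\in\partial_B\Phi(x)$ has the form
$$v_i^Tz_i'(x),\qquad v_i\in\partial\varphi(z_i(x)). \tag{5}$$
By Lemma 2, $\|H\|\le c\|Z'(x)\|$, and $\Psi$ is continuously differentiable with $\nabla\Psi(x)=H^T\Phi(x)$.

**Definition 4** The problem is *$(\mu,M,L)$-regular* on a convex set $\Omega$ if $Z'$ is $L$-Lipschitz on $\Omega$ and, for each $x\in\Omega$, we have $\|Z'(x)\|\le M$ and every $H\in\partial_B\Phi(x)$ is nonsingular with $\|H^{-1}\|\le\mu$.

For example, suppose $\|Z'(x)\|\le M$ and $\max_i(F'(x)d)_i(G'(x)d)_i\ge m\|d\|^2$ for all $x\in\Omega$ and all $d$, with $m>0$. Then (5) and Lemma 2(a) give the bound on the inverses with $\mu=cM/m$.

In this section the problem is $(\mu,M,L)$-regular on $\Omega$. We put
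$$\kappa=c\mu M\ge1,\qquad \ell=\frac1{c\mu L}\in(0,\infty],\qquad Q=(4\kappa)^{1+1/\nu},\qquad u(x)=\mu\|\Phi(x)\| .$$
The function $u$ is $\kappa$-Lipschitz on $\Omega$. Fix $\sigma\in(0,1/2)$. The *Armijo step* along a descent direction $d$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$\Psi(x+td)\le\Psi(x)+\sigma t\nabla\Psi(x)^Td. \tag{6}$$

**Lemma 3** *Suppose $u=u(x)>0$ and $\overline B(x,u)\subset\Omega$. Let $d$ be a Newton direction $-H^{-1}\Phi(x)$, with $H\in\partial_B\Phi(x)$, or the direction $-\nabla\Psi(x)$. Let $t$ be the Armijo step, $u^+=u(x+td)$ and $P=2u/\ell+Q$. Then*
$$u-u^+\ \ge\ \sigma\|td\|\ \ge\ \frac{\sigma u}{2P+\mu^2}. \tag{7}$$
*For a Newton direction the term $\mu^2$ can be omitted.*

*Proof* Put $r=\|\Phi(x)\|$. For $\|y\|\le u$, the vector $\Delta=Z(x+y)-Z(x)$ satisfies $\|\Delta\|\le M\|y\|$ and $\|\Delta-Z'(x)y\|\le L\|y\|^2/2$. Summing Lemma 2(b) over the components with $\xi=1/(4\kappa)$ gives
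$$\Psi(x+y)-\Psi(x)-\nabla\Psi(x)^Ty\le\xi rM\|y\|+\Big(\frac{crL}2+c\,\xi^{1-1/\nu}M^2\Big)\|y\|^2\le\frac{r\|y\|}{4\mu}+\frac{P\|y\|^2}{4\mu^2}.$$
If $\|y\|\le u/P$, the right side is at most $r\|y\|/(2\mu)$.

A Newton direction satisfies $\nabla\Psi(x)^Td=-r^2$ and $u/\kappa\le\|d\|\le u$. The gradient direction satisfies $\|d\|\ge r/\mu=u/\mu^2$. In both cases $-\nabla\Psi(x)^Td\ge r\|d\|/\mu$.

Hence (6) holds for every trial step of length at most $u/P$, and the accepted step has $\|td\|\ge\min\{\|d\|,u/(2P)\}$. Since $2P\ge\kappa$, this proves the second inequality in (7) and its Newton version. Finally, (6) gives
$$r\,(r-\|\Phi(x+td)\|)\ge\Psi(x)-\Psi(x+td)\ge\sigma r\|td\|/\mu,$$
which is the first inequality. □

Given a solution $x_*\in\Omega$, put $g_i=|z_i(x_*)|/M$ and renumber the components so that $g_1\ge\dots\ge g_n$. Define
$$s_j=\Big(\sum_{i\ge j}g_i^2\Big)^{1/2}\quad(1\le j\le n),\qquad s_0=\infty,\qquad s_{n+1}=0 .$$
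The next estimate treats the first $j$ indices as nondegenerate and the others as degenerate, whatever their true status.

**Lemma 4** *Let $x\in\Omega$, $e=\|x-x_*\|$, and let $d$ be a Newton direction at $x$. Suppose that $j=0$, or that $1\le j\le n$ and $g_j>0$. If $\theta=\infty$ and $j\ge1$, suppose also that $ce\le g_j$. Then*
$$\|x+d-x_*\|\le\frac{e^2}{2\ell}+\kappa\frac{e^\theta}{g_j^{\theta-1}}+\kappa s_{j+1}, \tag{8}$$
*where the middle term is absent if $j=0$ or $\theta=\infty$.*

*Proof* By (5) and the identity $\Phi_i(x)=v_i^Tz_i(x)$, the $i$th component of $H(x+d-x_*)$ is
$$v_i^T\big[z_i(x_*)-z_i(x)-z_i'(x)(x_*-x)\big]-v_i^Tz_i(x_*).$$
The first terms form a vector of norm at most $cLe^2/2$. The second terms with $i>j$ form a vector of norm at most $cMs_{j+1}$.

For $i\le j$, put $\delta_i=|z_i(x)-z_i(x_*)|/M$, so that $\sum\delta_i^2\le e^2$. By Lemma 2(c), $|v_i^Tz_i(x_*)|$ is at most $cM\delta_i(e/g_j)^{\theta-1}$ if $\theta<\infty$, and is zero if $\theta=\infty$. Add the three bounds and use $\|H^{-1}\|\le\mu$. □

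## 4 Algorithm and convergence results

**Algorithm 1** Choose $x_0\in\mathbb R^n$, $\rho>0$, $p>2$ and $\sigma\in(0,1/2)$. For $k=0,1,\dots$:

1. If $\nabla\Psi(x_k)=0$, stop.
2. Choose $H_k\in\partial_B\Phi(x_k)$ and solve $H_kd_k=-\Phi(x_k)$.
3. If there is no solution, or if $\nabla\Psi(x_k)^Td_k>-\rho\|d_k\|^p$, set $d_k=-\nabla\Psi(x_k)$.
4. Set $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the Armijo step.

**Remark 1** For $\varphi=\varphi_\lambda$ this is the algorithm of [1] with zero tolerance. It does not use $\mu$, $M$ or $L$.

Write $r_k=\|\Phi(x_k)\|$ and $u_k=\mu r_k$, and let $N(\varepsilon)$ be the first $k$ with $r_k\le\varepsilon r_0$. If the algorithm stops, the limit of the sequence means its last iterate. We assume:

**(H)** $r_0>0$, and the problem is $(\mu,M,L)$-regular on $\Omega=\overline B(x_0,\mu r_0/\sigma)$.

Neither the existence of a solution nor the smallness of $r_0$ is assumed.

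**Theorem 1** *Under* (H), *we have $\overline B(x_k,u_k)\subset\Omega$ for all $k$, the numbers $u_k$ decrease, and the iterates converge to a solution $x_*\in\Omega$. The errors $e_k=\|x_k-x_*\|$ satisfy*
$$u_k/\kappa\le e_k\le u_k/\sigma. \tag{9}$$

*Proof* If $\|x_k-x_0\|\le(u_0-u_k)/\sigma$, then $\overline B(x_k,u_k)\subset\Omega$, and (7) gives the same inequality for $k+1$. So Lemma 3 applies at every iteration. It shows that $u_k$ decreases at least geometrically and that $\|x_j-x_k\|\le(u_k-u_j)/\sigma$ for $j\ge k$. Since $\nabla\Psi=H^T\Phi$, the algorithm can stop only at a solution. This proves convergence and the upper bound in (9). The lower bound holds because $u$ is $\kappa$-Lipschitz. □

Define $g_i$ and $s_j$ from this limit, and put
$$\tau=\min\{1/2,\sqrt{1-2\sigma}\},\qquad r_\rho=(\rho\mu^p)^{-1/(p-2)} .$$
If $r_k\le r_\rho$, Step 3 keeps the Newton direction, because $\rho\|d_k\|^p\le\rho\mu^pr_k^p\le r_k^2$. If in addition $u(x_k+d_k)\le\tau u_k$, then (6) holds with $t_k=1$.

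Let $A=(2\kappa)^{C_0}$, where $C_0$ depends only on $\varphi$ and $\sigma$ and is so large that
$$A\ge\frac{3c\kappa^2}{\tau\sigma^2},\qquad\text{and}\qquad\Big(\frac A2\Big)^{\theta-1}\ge\frac{3\kappa^2}{\tau\sigma^\theta}\ \text{ if }\theta<\infty. \tag{10}$$
Call iteration $k$ *slow* if $r_k>r_\rho$, or $u_k\ge\ell/A$, or $u_k\in[s_j/A,As_j]$ for some $j\in\{1,\dots,n\}$. Every other iteration satisfies
$$As_{j+1}<u_k<s_j/A \tag{11}$$
for exactly one $j\in\{0,\dots,n\}$. We call it *fast, of level $j$*. Finally, put
$$K_0=c\mu^2Lr_0+nQ\ln(2\kappa)+(Q+\mu^2)\ln^+(r_0/r_\rho). \tag{12}$$

**Lemma 5** *Under* (H), *the number of slow iterations is at most $C_1K_0$, where $C_1$ depends only on $\varphi$ and $\sigma$. A fast iteration of level $j$ takes a unit Newton step, satisfies* (8), *and satisfies*
$$u_{k+1}\le\tau\max\Big\{u_k\frac{Au_k}{\ell},\ \ u_k\Big(\frac{Au_k}{s_j}\Big)^{\theta-1},\ \ As_{j+1}\Big\}. \tag{13}$$
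*The middle term is absent if $j=0$ or $\theta=\infty$.*

*Proof* By (7), whenever $u_{k+1}>0$,
$$\sigma\le\frac{4(u_k-u_{k+1})}{\ell}+(2Q+\mu^2)\ln\frac{u_k}{u_{k+1}} .$$
The iterations with $u_k$ in an interval $[a,b]\subset(0,\infty)$ are consecutive. Summing over all but the last of them shows that their number is at most
$$1+\sigma^{-1}\big[4b/\ell+(2Q+\mu^2)\ln(b/a)\big].$$
The term $\mu^2$ can be omitted if we count only those with $r_k\le r_\rho$.

Apply this first to $[\mu r_\rho,u_0]$, and then, for the remaining iterations, to $[\ell/A,u_0]$. Here $u_0/\ell=c\mu^2Lr_0$ and $Q\ln^+(Au_0/\ell)\le Q\ln(AQ)+u_0/\ell$, so both counts are bounded by a constant times $K_0$. Every other slow iteration has $r_k\le r_\rho$ and $u_k\in[s_j/A,\min\{As_j,\ell\}]$ for some $j$ with $s_j>0$. Each such $j$ contributes at most $1+\sigma^{-1}(4+4Q\ln A)$ iterations. This proves the first assertion.

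Now let $k$ be fast, of level $j$. If $j\ge1$, then (11) gives $s_{j+1}\le s_j/2$, so $g_j\ge s_j-s_{j+1}\ge s_j/2$. By (9) and (10), $ce_k\le cs_j/(\sigma A)\le g_j$. Hence Lemma 4 applies. Since $x_k+d_k\in\Omega$,
$$u(x_k+d_k)\le\kappa\|x_k+d_k-x_*\|\le\frac{\kappa u_k^2}{2\sigma^2\ell}+\frac{2^{\theta-1}\kappa^2u_k^\theta}{\sigma^\theta s_j^{\theta-1}}+\kappa^2s_{j+1}.$$
By (10), each summand is at most $\tau/3$ times the corresponding entry of the maximum in (13). Each entry is less than $u_k$. Therefore the unit step is accepted and (13) holds. □

**Theorem 2** *Let $\varphi$ be admissible of order $\theta$ and assume* (H). *There is a constant $C$, depending only on $\varphi$ and $\sigma$, such that the following hold with $K=CK_0$.*

1. *All but at most $K$ iterations take a unit Newton step. If the sequence is infinite, then $e_{k+1}=O(e_k^{\min\{2,\theta\}})$.*
2. *For every $\varepsilon\in(0,1)$,*
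$$N(\varepsilon)\le K+\log_2(1+\Lambda)+n\log_\theta(1+\Lambda/n). \tag{14}$$
*The second term can be omitted if $L=0$, and the third is zero if $\theta=\infty$.*
3. *If $\theta=\infty$, then all but at most $K$ iterations satisfy*
$$\|x_{k+1}-x_*\|\le c\mu L\,\|x_k-x_*\|^2 . \tag{15}$$

*Proof* 1. The first statement follows from Lemma 5. In an infinite sequence $u_k\to0$, so all late iterations are fast, of the level $j$ for which $s_j>0=s_{j+1}$. The rate then follows from (8).

2. Consider the fast iterations with $k\le N(\varepsilon)-2$. Call $\log_2(u_k/u_{k+1})$ the *gain* of iteration $k$. By the definition of $N(\varepsilon)$ and the monotonicity of $u_k$, their gains sum to at most $\Lambda$.

If the third entry attains the maximum in (13), then $u_{k+1}\le As_{j+1}$, and level $j$ never occurs again. This happens at most $n+1$ times.

Divide the other iterations into classes. Class $0$ consists of those, of any level, at which the first entry attains the maximum. For $1\le j\le n$, class $j$ consists of the remaining ones of level $j$. Let $N_j$ be the size of class $j$. Then $N_0=0$ if $L=0$, and $N_1=\dots=N_n=0$ if $\theta=\infty$.

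For a nonempty class $j\ge1$, put $a_k=\log_2(s_j/(Au_k))$. This quantity increases with $k$. At each member of the class it is positive, and (13) gives $a_{k+1}\ge\theta a_k+1$. Number the members $t=0,1,\dots$. By induction, member $t$ has $a_k\ge(\theta^t-1)/(\theta-1)$, so its gain is at least $(\theta-1)a_k+1\ge\theta^t$. The same argument applies to class $0$, with $\ell$ in place of $s_j$ and $2$ in place of $\theta$. Therefore
$$(2^{N_0}-1)+\sum_{j=1}^n\frac{\theta^{N_j}-1}{\theta-1}\le\Lambda ,$$
where the sum is absent if $\theta=\infty$. It follows that $N_0\le\log_2(1+\Lambda)$. For $\theta<\infty$, Jensen's inequality gives
$$\sum_{j=1}^nN_j\le n\log_\theta\big(1+(\theta-1)\Lambda/n\big)\le n+n\log_\theta(1+\Lambda/n).$$
Adding the slow iterations, the at most $n+1$ iterations set aside above, and the last iteration proves (14).

3. At a fast iteration of level $j$, (8) gives $e_{k+1}\le e_k^2/(2\ell)+\kappa s_{j+1}$. If (15) fails, that is, if $e_{k+1}>e_k^2/\ell$, then $e_{k+1}<2\kappa s_{j+1}$. By (9) and (10), $u_{k+1}\le As_{j+1}$. So (15) fails at most once on each level. □

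**Remark 2** Let $F$ and $G$ be affine and $\varphi=\chi$, and assume (H) and $r_0\le r_\rho$. Letting $\varepsilon\to0$ in (14) shows that the algorithm finds an exact solution in $O(n\kappa^2\ln(2\kappa))$ iterations. This bound does not involve the constant terms of $F$ and $G$.

The following corollary contains the quadratic convergence theorem of [1] and makes the iteration bounds uniform under perturbations.

**Corollary 1** *Let $\varphi$ be admissible, let $F$ and $G$ be of class $LC^1$, and let $\bar x$ be an R-regular solution.*

1. *If $\bar x$ is an accumulation point of a sequence generated by Algorithm 1, then the sequence converges to $\bar x$, eventually with unit Newton steps. The rate is q-quadratic if $\theta\ge2$.*
2. *There are a closed ball $U$ centered at $\bar x$ and a number $\delta>0$ with the following property. For each $L$, the conclusions of Theorems 1 and 2 hold with common constants $\mu$, $M$ and $K$ for all starting points within $\delta$ of $\bar x$ and all data $\tilde Z$ such that $\|\tilde Z-Z\|_{C^1(U)}\le\delta$ and $\tilde Z'$ is $L$-Lipschitz on $U$.*

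*Proof* We first show, by the usual argument [1, 3], that every matrix $H$ with rows (5) at $\bar x$ is nonsingular. Let $Hd=0$ and $y=F'(\bar x)d$, so that $G'(\bar x)d=By$. By Lemma 2(a), we have $y_i=0$ for $i\notin\alpha\cup\beta$, $(By)_\alpha=0$, and $y_i(By)_i\le0$ for $i\in\beta$. Eliminating $y_\alpha$ shows that $(By)_\beta$ is the Schur complement of Definition 2 applied to $y_\beta$. Hence $y_\beta=0$, then $y_\alpha=0$, and $d=0$.

The map $\partial\varphi$ is bounded and has a closed graph. So the matrices (5) have uniformly bounded inverses whenever the values and Jacobians of the data are close to $Z(\bar x)$ and $Z'(\bar x)$. This gives $U$, $\delta$, $\mu$ and $M$ such that all problems in assertion 2 are $(\mu,M,L)$-regular on $U$. After decreasing $\delta$, the initial residual is so small that $\overline B(x_0,\mu r_0/\sigma)\subset U$. This proves assertion 2.

For assertion 1, apply assertion 2 to $\tilde Z=Z$, starting from an iterate within $\delta$ of $\bar x$. The sequence converges, and its limit must be the accumulation point $\bar x$. □

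## 5 Worst-case examples

We now show that (14) is attained. In the examples, each component changes its apparent active constraint only after the preceding one has converged to high accuracy. Its own convergence then starts from the beginning.

**Theorem 3** *Fix an admissible $\varphi$ of order $\theta$, the parameters $\rho,p,\sigma$, and a number $\varrho\in(0,1]$. There is a constant $C$, depending only on these, with the following property. For every $n\ge1$ and $\varepsilon\in(0,1)$ there are a map $F$ and a point $x_0$ such that, with $G(x)=x$:*

1. *$\|F'(x)-I\|\le\varrho$ for all $x$, $F'$ is $\varrho$-Lipschitz, $\|F(0)\|\le\varrho$, $\|x_0\|\le\varrho$ and $r_0\le1$;*
2. *the problem is $(2c,2,\varrho)$-regular on $\mathbb R^n$, and its only solution is $0$, which is R-regular and strictly complementary;*
3. *Algorithm 1 needs $N(\varepsilon)\ge\mathcal N_\theta(n,\varepsilon)-Cn$ iterations.*

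*If the term $\log_2(1+\Lambda)$ is omitted from the lower bound, $F$ can be taken affine.*

*Proof* Suppose first that $\theta<\infty$. Put $\gamma=\tau/(8c^2)$ and $\eta=\varrho/(4c^2)$. By Lemma 2(d), we can fix $\omega_*\in(0,1/16]$ such that $S(\omega)\le\gamma\omega/2$ for $\omega\le\omega_*$. Fix an integer $T_0$ with $(1-1/c)^{T_0}\le\omega_*$, and put $\delta=\frac12c^{-1/(\theta-1)}\omega_*$.

Let $T_1\ge1$ and $T>T_0$ be integers, to be chosen at the end, and put $\eta'=\gamma\eta\,\delta^{\theta^{T+T_0}}$. Define $F(x)=x+D(x)$ by
$$D_1(x)=q_1+\eta\int_0^{x_1}\min\{\max\{t,0\},1\}\,dt,\qquad D_i(x)=q_i+\eta'x_{i-1}\quad(i\ge2).$$
The numbers $q_i>0$ are chosen below. We write $x_{k,i}$ for component $i$ of iterate $k$.

*Step 1: regularity.* We have $\|D'\|\le2\eta$, and $D'$ is $\eta$-Lipschitz. By (5), every $H\in\partial_B\Phi(x)$ has the form $V(I+\widehat WD'(x))$. Here $V$ is diagonal with entries in $[-c,-1/c]$, and $\widehat W$ is diagonal with entries in $[0,1]$. Hence $\|H^{-1}\|\le2c$, and clearly $\|Z'\|\le2$.

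By Lemma 2(a), $|\varphi(x_i+q_i,x_i)|$ lies between $|x_i|/c$ and $c|x_i|$. Replacing $q$ by $D(x)$ changes the vector with entries $\varphi(x_i+q_i,x_i)$ by at most $2c\eta\|x\|$ in norm. Thus
$$\|x\|/(2c)\le\|\Phi(x)\|\le2c\|x\|. \tag{16}$$
Since $F(0)=q>0$ and $F'(0)$ is nonsingular, assertion 2 follows.

We now study the undamped Newton sequence, and show in Step 4 that Algorithm 1 generates it. We will have $D_i(x_k)\ne0$ for all $i$ and $k$. Then $z_i(x_k)\ne0$, the matrix $H_k$ is unique, and row $i$ of the Newton equation reads
$$x_{k+1,i}=-W(z_i(x_k))\big[D_i(x_k)+D_i'(x_k)(x_{k+1}-x_k)\big]. \tag{17}$$
For $i\ge2$ the bracket equals $D_i(x_{k+1})$. The first $i$ components of the sequence do not depend on $q_{i+1},\dots,q_n$.

*Step 2: the first component.* By symmetry, $W(1,1)=1/2$. Fix $\xi_*\in(0,\min\{\gamma,\varrho\}]$ so small that $W(1+t,1)\ge1/4$ for $0\le t\le2\xi_*$ and $2c\xi_*\le\min\{1,r_\rho\}$, where $r_\rho$ corresponds to $\mu=2c$. Put
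$$E=32/\eta,\qquad y_k=E(\xi_*/E)^{2^k},\qquad q_1=y_{T_1}.$$
If $x_{k,1}=\xi\in[\sqrt{q_1},\xi_*]$, then $0<D_1\le2\xi^2$, and (17) gives
$$x_{k+1,1}=R(\xi):=\frac{w(\xi)\,(\eta\xi^2/2-q_1)}{1+\eta\,w(\xi)\,\xi},\qquad w(\xi)=W(1+D_1/\xi,1)\in[\tfrac14,1].$$
The function $R$ is continuous, $|R(\xi)|\le\xi^2\le\gamma\xi$, and $R(\sqrt{q_1})\le-q_1/16$.

For $0\le k<T_1$ we have $y_k^2=Ey_{k+1}$ and $y_{k+1}\ge q_1$. Hence $y_k\in[\sqrt{q_1},\xi_*]$ and $R(y_k)\ge(16y_{k+1}-q_1)/8\ge y_{k+1}$. Starting from $\xi_{T_1}=-\omega_*q_1$, the intermediate value theorem therefore gives points $\xi_k\in[\sqrt{q_1},y_k]$ with $R(\xi_k)=\xi_{k+1}$, for $k=T_1-1,\dots,0$. We take $x_0=(\xi_0,0,\dots,0)$.

*Step 3: the other components.* Put $k_i=T_1+(i-1)T$. We choose $q_2,\dots,q_n$ in turn so that the following property holds for each $i$.

$(P_i)$ For all $k\ge k_i$ we have $q_i/2\le D_i(x_k)\le q_i$ and $x_{k,i}=-\omega_{k,i}D_i(x_k)$, where $\omega_{k_i,i}\in[\omega_*,1]$ and $\omega_{k+1,i}=S(\omega_{k,i})$.

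If $x_{k,i}=-\omega D_i(x_k)$ with $D_i(x_k)>0$, then $z_i(x_k)$ is a positive multiple of $(1-\omega,-\omega)$, so $W(z_i(x_k))=S(\omega)$. Since $D_1=q_1$ and $D_1'=0$ where the first component is nonpositive, (17) proves $(P_1)$ with $\omega_{k_1,1}=\omega_*$.

Property $(P_i)$ has two consequences:
$$\delta^{\theta^t}q_i\le|x_{k_i+t,i}|\le q_i\qquad(t\ge0), \tag{18}$$
$$|x_{k+1,i}|\le\gamma|x_{k,i}|\qquad(k\ge k_i+T_0). \tag{19}$$
For (18), Lemma 2(d) shows that the numbers $\tilde\omega_k=c^{-1/(\theta-1)}\omega_{k,i}$ satisfy $\tilde\omega_{k+1}\ge\tilde\omega_k^\theta$. For (19), the choice of $T_0$ gives $\omega_{k,i}\le\omega_*$. When $i=1$, (19) holds for all $k\ge0$, by Step 2 and because $\omega_{k_1,1}=\omega_*$.

Assume $(P_i)$ with $i<n$, and put $X=-x_{k_{i+1}-1,i}>0$. Choose
$$q_{i+1}\in(\eta'X/2,\ \eta'X)$$
outside the countable set $\{-\eta'x_{k,i}:k\ge0\}$. Then $D_{i+1}(x_k)\ne0$ for all $k$.

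At $k=k_{i+1}-1$ we have $D_{i+1}(x_k)<0$, so $W(z_{i+1}(x_k))\ge1/2$ by Lemma 2(a). For $k\ge k_{i+1}$, (19) gives $-X/4\le x_{k,i}<0$, so $q_{i+1}/2\le D_{i+1}(x_k)\le q_{i+1}$. Now (17) proves $(P_{i+1})$. By (18),
$$\tfrac12\eta'\delta^{\theta^T}q_i\le q_{i+1}\le\eta'q_i. \tag{20}$$
In particular $\|q\|\le2q_1\le\varrho$. Also $r_0\le2c\xi_*\le\min\{1,r_\rho\}$, so assertion 1 holds.

*Step 4: unit steps are accepted.* Fix $k$. Let $i$ be the largest index with $k\ge k_i+T_0$, or $i=1$ if there is none. Then components $1,\dots,i$ satisfy the inequality in (19).

Suppose $i<n$. For $j\ge2$, (17) gives $|x_{k+1,j}|\le q_j+\eta'|x_{k+1,j-1}|$. With (20),
$$q_j+|x_{k+1,j}|\le2\eta'\,(q_{j-1}+|x_{k+1,j-1}|).$$
Since $k<k_i+T+T_0$, we have $|x_{k,i}|\ge\delta^{\theta^{T+T_0}}q_i$. This follows from (18), or from $x_{k,1}\ge\sqrt{q_1}$ if $k<T_1$. Consequently,
$$\sum_{j>i}|x_{k+1,j}|\le4\eta'(q_i+|x_{k+1,i}|)\le8\gamma\eta|x_{k,i}|\le\gamma|x_{k,i}| .$$
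In all cases, therefore, $\|x_{k+1}\|\le2\gamma\|x_k\|$. By (16), $r_{k+1}\le\tau r_k$. Since $r_0\le r_\rho$, Algorithm 1 takes the unit Newton step at every iteration.

*Step 5: the count.* At $k=T_1+nT=k_n+T$, the bounds (16), (18) and (20) give
$$\log_2(1/r_k)\le C_2(2^{T_1}+n\theta^T),$$
with $C_2\ge1$ independent of $n$, $T_1$ and $T$. Choose
$$T_1=\Big\lfloor\log_2\frac{\Lambda}{3C_2}\Big\rfloor,\qquad T=\Big\lfloor\log_\theta\frac{\Lambda}{3C_2n}\Big\rfloor .$$
If $T_1\ge1$ and $T>T_0$, then $r_k>\varepsilon\ge\varepsilon r_0$, and so
$$N(\varepsilon)>T_1+nT\ge\mathcal N_\theta(n,\varepsilon)-Cn.$$
Otherwise $\Lambda=O(n)$, so $\mathcal N_\theta(n,\varepsilon)=O(n)$, and assertion 3 holds for any of our examples once $C$ is large enough.

For the affine version, delete the integral from $D_1$, skip the construction of the points $\xi_k$, and take $T_1=0$, $q_1=\xi_*/2$ and $x_{0,1}=-\omega_*q_1$. The other steps apply as before, and only $T$ is chosen in Step 5.

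Finally, let $\theta=\infty$. Take $\omega_*=1/16$, $\eta'=0$ and $q_i=2^{1-i}q_1$, and use only Steps 1 and 2. Components $2,\dots,n$ stay zero, the first $T_1$ unit steps are accepted, and $r_{T_1}\ge q_1/(32c)$. Choosing $T_1$ as in Step 5 proves assertion 3. The affine lower bound is trivial in this case. □

Theorems 2 and 3 together give the result announced in the introduction.

**Corollary 2** *Fix an admissible $\varphi$ of order $\theta$, the parameters of Algorithm 1, and numbers $\mu\ge2c$, $M\ge2$ and $L>0$. Consider all problems of dimension $n$ that are $(\mu,M,L)$-regular on $\mathbb R^n$, and all starting points with $r_0\le1$. The largest value of $N(\varepsilon)$ over this class is*
$$\log_2(1+\Lambda)+n\log_\theta(1+\Lambda/n)+O(n),$$
*uniformly in $n\geq1$ and $\varepsilon\in(0,1)$.*

**Remark 3** The term linear in $n$ cannot be removed for $\chi$. Take $G(x)=x$, $F_1(x)=x_1+q_1$ and $F_i(x)=x_i+\eta x_{i-1}+q_i$ for $i\geq2$, where $q_{i+1}=\eta q_i/2$ and $\eta,q_1>0$ are small. Let $w_i$ be $-q_i$ times the $i$th unit vector. At $w_i$ we have $z_i=(0,-q_i)$, $z_{i+1}=(-q_{i+1},0)$ if $i<n$, and $z_j=(q_j,0)$ otherwise. Near these points $\chi=-2\min\{a,b\}$. So the Newton step leads from $w_i$ to $w_{i+1}$, and from $w_n$ to $0$. It multiplies the residual by at most $\eta/2$ and is accepted. From $w_1$ the algorithm takes exactly $n$ iterations.

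The term $\log_2\Lambda$ cannot be improved by any deterministic method. It suffices to consider $n=1$, since components $F_i(x)=x_i+1$ can be appended.

**Proposition 1** *Consider a deterministic method for* (1), *with $n=1$ and $G(x)=x$, that chooses each point $x_j$ from the values of $F$ and $F'$ at the preceding points. For every $k$ there is an $F$ with $|F'-1|\le1/2$ and $1$-Lipschitz derivative such that the unique solution $x_*$ lies in $[1/2,3/2]$ and*
$$|x_j-x_*|\ge2^{-C2^k}\qquad(0\le j\le k),$$
*where $C$ is an absolute constant.*

*Proof* Fix a $C^2$ function $\pi$ with compact support in $(-1,1)$ and $\pi=1$ on $[-1/2,1/2]$. Let $b\ge4$ bound $|\pi'|$ and $|\pi''|$. Put $h_0=1/2$ and $h_{j+1}=h_j^2/b$.

We construct functions $f_j$ satisfying the two derivative bounds, and intervals $I_j=(a_j-h_j,a_j+h_j)$. They will be such that $f_j(x)=x-a_j$ on $I_j$, and the points $x_0,\dots,x_{j-1}$ generated for $f_j$ lie outside $I_j$. Start with $a_0=1$ and $f_0(x)=x-1$.

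Given $f_j$, let $x_j$ be the next point. Choose $a_{j+1}=a_j\pm h_{j+1}$ so that $x_j\notin I_{j+1}$, and set
$$f_{j+1}(x)=f_j(x)-(a_{j+1}-a_j)\,\pi\big((x-a_j)/h_j\big).$$
On $I_j$ we have $|f_{j+1}'-1|\le h_j\le1/2$ and $|f_{j+1}''|\le1$. Outside a compact subset of $I_j$ nothing changes, so the method generates the same points $x_0,\dots,x_j$. Since $h_{j+1}\le h_j/4$, the interval $I_{j+1}$ lies in the middle half of $I_j$, where $f_{j+1}(x)=x-a_{j+1}$.

Take $F=f_{k+1}$. It is increasing, and its positive root $a_{k+1}$ is the only solution. Each of $x_0,\dots,x_k$ is at distance at least $h_{k+1}=b(2b)^{-2^{k+1}}$ from it. □

These problems are $(2c,2,1)$-regular on $\mathbb R$, by the argument in Step 1 of Theorem 3. So every such method needs $\log_2\log_2(1/\varepsilon)-O(1)$ evaluations to guarantee error $\varepsilon$ on this class. By (9) and (14), Algorithm 1 with $\chi$ matches this up to a term independent of $\varepsilon$. Backtracking does not affect this conclusion: it occurs in at most $K$ iterations, and (7) bounds the number of trials in each independently of $\varepsilon$.

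## 6 Conclusions

For regular generalized complementarity problems with Lipschitz Jacobians, we have determined the worst-case iteration count of the nonsmooth Newton method up to $O(n)$. Its leading terms depend on an admissible complementarity function only through its order of contact with the minimum function. For fixed $n$, every fixed member of the family $\varphi_\lambda$ has a leading term $n+1$ times the optimal one. The function $\chi$ attains the optimal term and keeps a continuously differentiable merit function.

The lower bounds use gaps of widely different sizes, and the full factor $n+1$ appears only when $\log(1/\varepsilon)$ is large compared with $n$. They do not describe typical behavior in floating-point arithmetic. We do not claim that the dependence of $K$ on $\kappa$ is sharp. The analysis also does not cover the rule used in [1, 3] that changes $\lambda$ during the iteration, and we leave its worst-case count open.
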